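# Recovering arbitrary populations of rankings from Cayley–Mallows noise in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of an unknown distribution over rankings of $n$ items from samples corrupted by Cayley–Mallows (Ewens) noise with parameter $\theta$. De, O'Donnell and Servedio gave an $n^{O(\log k)}$-time algorithm for distributions supported on $k$ rankings, and showed that recovery can be impossible when $e^\theta$ is an integer. For every other fixed $\theta>0$, we recover an *arbitrary* distribution to pointwise error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$. In particular, mixtures of $k$ rankings are learnable in time $\mathrm{poly}(n,k,1/\varepsilon)$. We also determine the rate at which learning breaks down: as the distance $\eta$ from $e^\theta$ to a fixed integer tends to zero, the sample complexity grows as $\eta^{-\Theta(\sqrt{\log k/\log\log k})}$.

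## 1 Introduction

Suppose that every member of a population ranks the same $n$ items, and let $f(\sigma)$ be the fraction who hold the ranking $\sigma\in\mathbb S_n$. A learner sees independent copies of $\pi\sigma$, where $\sigma\sim f$ and $\pi$ is an independent noise permutation. Can it find the popular rankings and estimate their weights?

De, O'Donnell and Servedio [DOS18] gave quasi-polynomial algorithms for this problem when $f$ has small support. We show that in their Cayley–Mallows model polynomial time suffices, with no assumption on $f$.

### 1.1 The noise model

Let $\mathrm{cyc}(\pi)$ be the number of cycles of $\pi$, so that $n-\mathrm{cyc}(\pi)$ is its Cayley distance from the identity. Put $q=e^\theta>1$ and $q^{\uparrow r}=q(q+1)\cdots(q+r-1)$. The Cayley–Mallows distribution [Ewe72, FV86] is
$$\mathcal M_\theta(\pi)=q^{\mathrm{cyc}(\pi)}/q^{\uparrow n}.$$
The learner knows $\theta$ and receives samples from $\mathcal M_\theta*f$. For fixed $\theta$ this noise is severe: on average, a sample agrees with its source in at most $q$ of the $n$ positions.

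We write $\mathbf E_\sigma$ for expectation over a noisy copy $\rho=\pi\sigma$ of $\sigma$, and $\mathbf E_U$ for expectation over a uniform $\rho\in\mathbb S_n$.

### 1.2 Our results

Fix a constant $Q$. In the upper bounds, $1<q\le Q$, the distance from $q$ to the nearest integer is $\eta>0$, and $0<\varepsilon\le1/16$. Implied constants, including degrees of polynomials, depend only on $Q$. Running times count arithmetic operations on real numbers, including square roots, logarithms and biased coin flips. Define
$$D(x)=\sqrt{\log x/\log\log x}.$$

**Theorem 1.1 (Algorithm for arbitrary populations).** *Let $f$ be any distribution over $\mathbb S_n$. Given $\theta,\varepsilon,\delta$ and samples from $\mathcal M_\theta*f$, one can compute in time*
$$\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))\cdot\eta^{-O(D(n/\varepsilon))}$$
*a function $\tilde f$, listed by its nonzero values, such that $\|\tilde f-f\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*

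**Corollary 1.2 (Algorithm for sparse mixtures).** *Fix $\theta>0$ with $e^\theta\notin\mathbb Z$. A distribution supported on at most $k$ rankings can be learned to total variation distance $\varepsilon$, with probability $1-\delta$, in time $\mathrm{poly}(n,k,1/\varepsilon,\log(1/\delta))$.*

When $e^\theta$ is an integer, distinct populations can have identical noisy versions [DOS18]. So for each fixed $\theta>0$, the recovery problem is either solvable in polynomial time or not solvable at all.

If only samples are counted, the exponent of $\eta$ does not depend on $n$.

**Theorem 1.3 (Sample complexity near an integer).** *The guarantee of Theorem 1.1 can be achieved with $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))\cdot\eta^{-O(D(1/\varepsilon))}$ samples. In particular, $\mathrm{poly}(n,k)\cdot\eta^{-O(D(k))}$ samples suffice to learn a distribution on $k$ rankings to any constant total variation distance.*

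For each positive integer $j$ and infinitely many $k$, [DOS18, Section 8] proves a lower bound of $\eta^{-\Omega(D(k))}$ samples as $q\to j$. The upper bound there has exponent $O(\sqrt{\log k})$. Theorem 1.3 shows that the lower bound is tight up to the constant in the exponent. The hard instances have $n\le k$, so on them Theorem 1.1 attains this exponent too.

Our last result shows that the usual route to such theorems, through prescribed marginals, is unavailable. It also shows that some upper bound on $q$ is necessary.

**Theorem 1.4 (Lower bounds).** *Consider algorithms that succeed with probability $2/3$ for every $f$.*

*(a) For $n\ge2\ell$, estimating $\Pr_{\sigma\sim f}[\sigma(i)=2i\text{ for all }i\le\ell]$ with error less than $2^{-\ell}$ requires $\Omega((n/(2q\ell))^\ell)$ samples.*

*(b) Fix $\ell$ and let $q=\lfloor n^{3/2}\rfloor+1/2$. Estimating $f(\mathrm{id})$ to within $4^{-\ell}$ requires $\Omega_\ell(n^{\ell/4})$ samples as $n\to\infty$.*

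### 1.3 Relation to prior work

The closest work is [DOS18], whose algorithm uses $n^{O(\log k)}$ time and samples and assumes that no mixing weight is small. We know of no later improvement for this model. That algorithm also covers unbounded $q$, and integers $q$ that are large compared with $\log k$; ours does not.

For Mallows mixtures under the Kendall distance, see [ABSV14, LM18, MW22]. Those papers treat a constant number of components.

Recovering a distribution pointwise from corrupted samples is called *population recovery* [DRWY12]. On binary strings it takes polynomial time under erasures at a constant rate [MS13]. Under bit flips it takes time polynomial in the support size [DST16], while unrestricted populations require superpolynomially many samples [DOS17, PSW17]. Theorem 1.1 puts Cayley–Mallows noise on the side of erasures, although it preserves only an $O(1/n)$ fraction of the positions.

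The iterated projection in Section 2.2 is due to Li and Liu [LL22]; see also [DK25]. Similar spectral truncations appear in [BBK+25]. Sampling from the squared entries of a compressed moment tensor is used in [CQW26]. Our main contributions are the estimators of Sections 3 and 4.

### 1.4 Our techniques

In view of Theorem 1.4(a), we work with marginals on *random* sets. A *matching* is a partial injection, viewed as a set of (row, column) pairs.

**Definition 1.5.** For $1\le m\le n$, an *$m$-guesser* $\mathcal G$ is a randomized algorithm that takes an $m$-set $A\subseteq[n]$ and outputs either a matching with domain $A$ or $\bot$. Its *value* is $\Pr[\mathcal G(A)=\sigma|_A]$, where $A$ is uniform and $\sigma\sim f$.

Section 2 finds all heavy rankings by estimating the values of polynomially many guessers. Section 3 estimates such a value by searching each sample for sets on which it has the same image as the guess. On those sets it applies the following object.

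**Definition 1.6.** An *$\varepsilon$-identity test* on $\mathbb S_n$ is a class function $g$ such that $|\mathbf E_\sigma g(\rho)-\mathbf 1[\sigma=\mathrm{id}]|\le\varepsilon$ for every $\sigma\in\mathbb S_n$.

Section 4 constructs identity tests from Thoma characters [Tho64] with $d$ row parameters and $d$ column parameters. These characters decay by a factor of $d$ per unit of Cayley distance. A signed average of them equals $\mathbf 1[\sigma=\mathrm{id}]$ on all permutations that move at most $d^2$ points, and is $d^{-\Omega(d^2)}$ elsewhere. Inverting the noise on this average costs only $d^{O(d^2)}\eta^{-d}n^q$. We take $d=\Theta(D(1/\varepsilon))$.

### 1.5 Discussion and future work

We have not optimized the degrees of our polynomials. It remains open whether sparse mixtures admit a polynomial bound that is uniform over unbounded $q$, and whether $D(n/\varepsilon)$ can be replaced by $D(1/\varepsilon)$ in Theorem 1.1.

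## 2 Algorithmic recovery of heavy rankings

This section proves the following reduction, which does not involve the noise.

**Theorem 2.1.** *There is an absolute constant $c$ with the following property. Suppose an oracle returns the value of any guesser to within $(\varepsilon/n)^c$. Then in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ one can compute a list that, with probability $1-\delta$, contains every $\sigma$ with $f(\sigma)\ge\varepsilon$. All guessers queried run in time $\mathrm{poly}(n/\varepsilon)$.*

### 2.1 From guessers to tensor moments

Let $v_\sigma\in\mathbb R^{n\times n}$ be the unit vector with entries $v_\sigma(a,b)=n^{-1/2}\mathbf 1[\sigma(a)=b]$. A *train* is a tensor $T\in(\mathbb R^{n\times n})^{\otimes t}$ given as a product of matrices,
$$T(\bar a,\bar b)=M_1(a_1,b_1)\cdots M_t(a_t,b_t),$$
where the first factor is a row and the last is a column. Its size is the total number of matrix entries.

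The sum of $T^2$ over a product set of indices is a product of sums of matrices $M_s\otimes M_s$, so it is computable in polynomial time. Hence we can sample $(\bar a,\bar b)$, or $\bar b$ given $\bar a$, with probability proportional to $T^2$, one coordinate at a time.

**Claim 2.2.** *Let $T$ be a train of Euclidean norm 1 and let $0<\zeta<1$. One can estimate $\mathbf E_{\sigma\sim f}\langle T,v_\sigma^{\otimes t}\rangle$ to within $4\zeta$ from $\zeta^4$-accurate values of at most $2n$ guessers. All running times are polynomial in the size of $T$.*

*Proof.* Put $\tilde T=n^{t/2}T$ and $w(\bar a)=\sum_{\bar b}\tilde T(\bar a,\bar b)^2$. For uniform $\bar a\in[n]^t$,
$$\langle T,v_\sigma^{\otimes t}\rangle=\mathbf E_{\bar a}\tilde T(\bar a,\sigma\bar a),\qquad \mathbf E_{\bar a}w(\bar a)=1.$$
Obtain $T'$ from $\tilde T$ by zeroing the entries with $|\tilde T|<\zeta$ or $w(\bar a)>\zeta^{-2}$. For every $\sigma$, this changes the first expectation by at most
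$$\zeta+\mathbf E\big[\sqrt w\,\mathbf 1[w>\zeta^{-2}]\big]\le2\zeta.$$

For $m\le\min(n,t)$, define $\mathcal G_m^\pm$ as follows. Given $A$, draw $\bar a$ uniformly among the tuples whose set of entries is $A$; this can be done efficiently by counting surjections. If $w(\bar a)>0$, draw $\bar b$ with probability $\tilde T(\bar a,\bar b)^2/w(\bar a)$. If $\pm T'(\bar a,\bar b)>0$ and the set of pairs $(a_s,b_s)$ is a matching, output it with probability $\zeta^3w(\bar a)/|\tilde T(\bar a,\bar b)|\le1$. In all other cases output $\bot$.

Given $\bar a$, the output is $\sigma|_A$ with probability $\zeta^3\max\{\pm T'(\bar a,\sigma\bar a),0\}$. Therefore
$$\mathbf E_{\sigma\sim f}\mathbf E_{\bar a}T'(\bar a,\sigma\bar a)=\zeta^{-3}\sum_m\Pr[\bar a\text{ has }m\text{ distinct entries}]\,\big(\mathrm{value}(\mathcal G_m^+)-\mathrm{value}(\mathcal G_m^-)\big).$$
Errors in the values add at most $2\zeta$. ∎

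### 2.2 Proof of Theorem 2.1

Let $t=\lceil n\ln(16n)\rceil$ and $\xi=\varepsilon/(48t)$. Starting from $\mathcal V_0=\mathbb R$, we construct subspaces $\mathcal V_s\subseteq\mathcal V_{s-1}\otimes\mathbb R^{n\times n}$ of dimension at most $1/\xi$. An orthonormal basis of $\mathcal V_s$ is stored by its coordinates in the product basis, so its members are trains of size $\mathrm{poly}(n/\varepsilon)$.

At stage $s$, consider the quadratic form $T\mapsto\mathbf E_{\sigma\sim f}\langle T,v_\sigma^{\otimes s}\rangle^2$ on $\mathcal V_{s-1}\otimes\mathbb R^{n\times n}$. It is positive semidefinite with trace at most 1. Its matrix entries are $\mathbf E_{\sigma\sim f}\langle T_1\otimes T_2,v_\sigma^{\otimes2s}\rangle$ for unit trains $T_1,T_2$.

Estimate each entry to within $\xi^2/n^2$ by Claim 2.2. This gives a symmetric matrix within $\xi$ of the true one in operator norm. Let $\mathcal V_s$ be spanned by its eigenvectors with eigenvalue above $2\xi$. (Error in the diagonalization can be absorbed into the estimation error.) The true form is at least $\xi$ on unit vectors of $\mathcal V_s$, so $\dim\mathcal V_s\le1/\xi$.

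Fix $\sigma$ with $f(\sigma)\ge\varepsilon$. Every unit vector $T$ in the discarded space satisfies $\varepsilon\langle T,v_\sigma^{\otimes s}\rangle^2\le3\xi$. Hence
$$\mathrm{dist}(v_\sigma^{\otimes s},\mathcal V_s)^2\le\mathrm{dist}(v_\sigma^{\otimes(s-1)},\mathcal V_{s-1})^2+3\xi/\varepsilon,$$
and so $\mathrm{dist}(v_\sigma^{\otimes t},\mathcal V_t)\le1/4$. If $\mathcal V_t=0$, we may therefore output the empty list.

Otherwise, choose a uniform basis vector $T$ of $\mathcal V_t$ and sample $(\bar a,\bar b)$ from $T^2$. If the set of sampled pairs is a permutation, add it to the list.

Let $\Pi$ be the projection onto $\mathcal V_t$, and let $\Pi_\sigma$ be the projection onto the coordinates that yield $\sigma$. By the coupon collector bound, $\|(I-\Pi_\sigma)v_\sigma^{\otimes t}\|^2\le ne^{-t/n}\le1/16$. Thus $\|\Pi\Pi_\sigma v_\sigma^{\otimes t}\|\ge1/2$, and one trial yields $\sigma$ with probability
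$$\|\Pi\Pi_\sigma\|_F^2/\dim\mathcal V_t\ge\xi/4.$$
At most $1/\varepsilon$ rankings need to be found, so $O(\xi^{-1}\log(1/(\varepsilon\delta)))$ trials suffice. ∎

## 3 Computing random marginals from noisy samples

Call a quantity *moderate* if it is at most $(n/\varepsilon)^{O(1)}\eta^{-O(D(1/\varepsilon))}$. This notion is unchanged when $\varepsilon$ is replaced by a constant power of itself. The main result of this section implements the oracle of Theorem 2.1.

**Theorem 3.1.** *Let $\mathcal G$ be an $m$-guesser. From one sample $\rho$, using a moderate number of operations and calls to $\mathcal G$, one can compute a random variable $X$ of moderate absolute value such that for every $\sigma$,*
$$\big|\mathbf E_\sigma X-\Pr[\mathcal G(A)=\sigma|_A]\big|\le5\varepsilon.$$

The proof uses Theorem 4.1 below, which supplies identity tests of moderate absolute value and evaluation time.

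### 3.1 Three facts about the noise

For matchings $R,S$, let $\mathrm{loops}(R,S)$ be the number of cycles of the partial map $S^{-1}R$. This is symmetric in $R$ and $S$. We use the classical identity $\sum_{\pi\in\mathbb S_n}x^{\mathrm{cyc}(\pi)}=x^{\uparrow n}$, which gives
$$\mathbf E_U\,x^{\mathrm{cyc}(\rho)}=x^{\uparrow n}/n!\le(en)^{x-1}\qquad(x\ge1).\tag{1}$$

**Fact 3.2.** *Let $\tau:A\to B$ be a bijection, and let $R\subseteq A\times B$ be a matching with $|A|-j$ pairs. Summing over the $j!$ bijections $\rho:A\to B$ that contain $R$,*
$$\sum_{\rho\supseteq R}q^{\mathrm{loops}(\rho,\tau)}=q^{\mathrm{loops}(R,\tau)}\,q^{\uparrow j}.$$

*Proof.* Apart from its cycles, $\tau^{-1}R$ consists of $j$ paths, possibly single points. Completing $R$ amounts to choosing a permutation of these paths. ∎

**Fact 3.3.** *If a random variable $X$ and an event $\mathcal E$ depend on $\rho$ and on independent coins, then*
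$$\mathbf E_\sigma[|X|\mathbf 1_{\mathcal E}]\le(en)^{q^4}\,(\mathbf E_UX^2)^{1/2}\,\Pr\nolimits_U[\mathcal E]^{1/4}.$$

*Proof.* The density of a noisy copy of $\sigma$ relative to the uniform distribution is at most $q^{\mathrm{cyc}(\sigma^{-1}\rho)}$. Apply Hölder's inequality with exponents $4,2,4$, and then (1). ∎

**Fact 3.4.** *Let $\iota$ be a known permutation of $\{n+1,\dots,n^+\}$. Without knowing $\sigma$, one can efficiently turn a noisy copy of $\sigma$ into a noisy copy of $\sigma\cup\iota\in\mathbb S_{n^+}$.*

*Proof.* Run the Chinese restaurant process. Add the fixed point $n+1$ to $\rho$. Multiply on the right by the transposition $(a\ \ n+1)$ with probability $1/(q+n)$ for each $a\le n$, and otherwise do nothing. The result is a noisy copy of $\sigma$ with a fixed point added. Repeat up to $n^+$, and multiply on the left by $\iota$. ∎

### 3.2 A test for one matching

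Let $S:A\to B$ be a matching with $r$ pairs, and let $g_r$ be the $\varepsilon'$-identity test on $\mathbb S_r$ from Theorem 4.1, with $\varepsilon'$ chosen below. For a bijection $R:A\to B$, put
$$h(S,R)=\frac{r!}{q^{\uparrow r}}\,g_r(S^{-1}R).$$

**Claim 3.5.** *Let $\sigma_0=\sigma\cap(A\times B)$ and $j=r-|\sigma_0|$. For uniform $R$,*
$$\mathbf E_R\big[h(S,R)\,q^{\mathrm{loops}(R,\sigma)}\big]=\frac{\mathbf 1[\sigma_0\subseteq S]}{q^{\uparrow j}}\pm\varepsilon'.$$

*Proof.* We have $\mathrm{loops}(R,\sigma)=\mathrm{loops}(R,\sigma_0)$. By Fact 3.2,
$$q^{\mathrm{loops}(R,\sigma)}=\frac1{q^{\uparrow j}}\sum_{\tau\supseteq\sigma_0}q^{\mathrm{loops}(R,\tau)},$$
where $\tau$ ranges over bijections $A\to B$. For each $\tau$,
$$\mathbf E_R[h(S,R)q^{\mathrm{loops}(R,\tau)}]=\mathbf E_{S^{-1}\tau}\,g_r=\mathbf 1[\tau=S]\pm\varepsilon'.$$
There are $j!\le q^{\uparrow j}$ terms. ∎

Since $S\subseteq\sigma$ exactly when $\sigma_0\subseteq S$ and $j=0$, we must cancel the cases $j\ge1$. Let $L\ge4$ be the least integer with $(2/L)^L\le\varepsilon$, so that $L^L=\varepsilon^{-O(1)}$. Put
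$$\alpha_i=\frac{(-1)^{L-i}\,q^{\uparrow(L+i)}}{i!\,(L-i)!}\qquad(0\le i\le L).$$
The Chu–Vandermonde identity $\sum_i(-1)^i\binom Li b^{\uparrow i}/c^{\uparrow i}=(c-b)^{\uparrow L}/c^{\uparrow L}$, with $b=q+L$ and $c=q+j$, gives
$$\sum_{i=0}^L\frac{\alpha_i}{q^{\uparrow(j+i)}}=\frac{\prod_{l=1}^L(1-j/l)}{(q+L)^{\uparrow j}}=\mathbf 1[j=0]\pm\varepsilon.\tag{2}$$
Indeed, the middle expression is exactly $\mathbf 1[j=0]$ for $j\le L$, and has absolute value at most $\binom{j-1}{L}L^{-j}\le(2/L)^j$ for $j>L$. Set $\varepsilon'=\varepsilon/\sum_i|\alpha_i|\ge\varepsilon^{O(1)}$.

We realize the shift from $j$ to $j+i$ with dummy items. Put
$$\gamma=\frac{m+1/2}{n+1},\qquad\beta=2\gamma(1-\gamma),\qquad u=\lceil L/\beta\rceil,\qquad n^+=n+2u=O(nL).$$
Arrange the $2u$ dummies in pairs, let $\iota$ swap each pair, and let $\sigma^+=\sigma\cup\iota$. Let $Y$ contain each dummy independently with probability $\gamma$, and let $i(Y)$ count the pairs that meet $Y$ exactly once. For $0\le i\le L$,
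$$\kappa_i:=\Pr[i(Y)=i]=\binom ui\beta^i(1-\beta)^{u-i}\ge e^{-2L-1},$$
because $\binom ui\beta^i\ge1$ and $\beta\le1/2$.

Let $\iota_Y$ be the permutation of $Y$ that swaps the pairs contained in $Y$ and fixes its other points. For a matching $S:A\to B$ on $[n]$ and a bijection $R:A\cup Y\to B\cup Y$, define
$$W(S,Y,R)=\frac{\alpha_{i(Y)}}{\kappa_{i(Y)}}\,h(S\cup\iota_Y,R),$$
with $W=0$ if $i(Y)>L$. Both $|W|$ and its evaluation time are moderate.

The part of $\sigma^+$ inside $(A\cup Y)\times(B\cup Y)$ leaves $j+i(Y)$ rows unmatched. It lies in $S\cup\iota_Y$ exactly when $\sigma_0\subseteq S$. So Claim 3.5 and (2) give, for $R$ uniform given $Y$,
$$\mathbf E_{Y,R}\big[W(S,Y,R)\,q^{\mathrm{loops}(R,\sigma^+)}\big]=\mathbf 1[S\subseteq\sigma]\pm2\varepsilon.\tag{3}$$

### 3.3 Proof of Theorem 3.1

Use Fact 3.4 to turn $\rho$ into a noisy copy $\rho^+$ of $\sigma^+$. We will sum (3) over the guesses of $\mathcal G$, keeping only those that can be discovered one pair at a time.

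**The estimator.** Let $K,K'$ be moderate integers, chosen below. The following objects are independent of one another and of $\rho^+$. The algorithm generates each one when first needed and stores it.

1. For each $m$-set $A$, a guess $S_A=\mathcal G(A)$, with image $B_A$ if $S_A\ne\bot$.
2. For each $A_0\subseteq[n]$ with $1\le|A_0|\le m$, a list $\mathcal L(A_0)$. To form it, run $\mathcal G$ on $K$ independent uniform $m$-sets containing $A_0$, and restrict the resulting matchings to $A_0$.
3. For each $m$-set $A$, a collection of $K'$ independent uniform orderings of $A$.

An ordering of $A$ is *listed* if $S_A|_{A_0}\in\mathcal L(A_0)$ for each of its nonempty prefixes $A_0$. The set $A$ is *accepted* if $S_A\ne\bot$ and all of its $K'$ orderings are listed.

Given a bijection $R:A\cup Y\to B_A\cup Y$, consider the permutation $R^{-1}(S_A\cup\mathrm{id}_Y)$ of $A\cup Y$. Write each cycle starting at its largest element, and concatenate the cycles in increasing order of these elements. This is Foata's bijection between permutations and orderings [Sta12, Section 1.3]. Call $(A,Y,R)$ *traceable* if deleting the dummies from this word leaves a listed ordering of $A$. For uniform $R$, that ordering is uniform.

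Call $(A,Y)$ *closed* if $S_A\neq\bot$ and $\rho^+(A\cup Y)=B_A\cup Y$. Write $r=m+|Y|$ and $\omega(A,Y)=\binom nm^{-1}\gamma^{|Y|}(1-\gamma)^{2u-|Y|}$. Define
$$X_0=\sum_{A,Y}\omega(A,Y)\,\frac{q^{\uparrow n^+}}{r!\,q^{\uparrow(n^+-r)}}\,W(S_A,Y,\rho^+|_{A\cup Y}),\tag{4}$$
where the sum is over closed pairs such that $A$ is accepted and $(A,Y,\rho^+|_{A\cup Y})$ is traceable.

**Its mean.** By Fact 3.2, $\Pr[R\subseteq\rho^+]=q^{\mathrm{loops}(R,\sigma^+)}q^{\uparrow(n^+-r)}/q^{\uparrow n^+}$. Hence
$$\mathbf E_\sigma X_0=\mathbf E\big[W(S_A,Y,R)\,q^{\mathrm{loops}(R,\sigma^+)}\,\mathbf 1[\text{accepted and traceable}]\big],$$
where now $(A,Y)\sim\omega$ and $R$ is uniform.

Condition on $A$, $S_A$ and the lists, and let $p$ be the fraction of unlisted orderings. The event "accepted but not traceable" has probability $p(1-p)^{K'}\le1/K'$. Also $\mathbf E\,q^{2\,\mathrm{loops}(R,\sigma^+)}\le(en^+)^{q^2}$ by (1), since completing the part of $\sigma^+$ inside $(A\cup Y)\times(B_A\cup Y)$ to a bijection can only add loops. By Cauchy–Schwarz, for a large enough moderate $K'$, dropping the traceability condition changes the mean by at most $\varepsilon$. Acceptance does not depend on $(Y,R)$, so (3) gives
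$$\mathbf E_\sigma X_0=\Pr[S_A=\sigma|_A\text{ and }A\text{ is accepted}]\pm3\varepsilon.$$

Next, let $A_0$ be the prefix of a given length in one of the $K'$ orderings. Given $A_0$, the guess $S_A$ and the $K$ runs defining $\mathcal L(A_0)$ are independent and identically distributed. If each agrees with $\sigma$ on $A_0$ with probability $p$, then
$$\Pr[S_A=\sigma|_A\text{ and }\sigma|_{A_0}\notin\mathcal L(A_0)\mid A_0]\le p(1-p)^K\le1/K.$$
Take $K=\lceil mK'/\varepsilon\rceil$. A union bound over the $mK'$ prefixes gives
$$\mathbf E_\sigma X_0=\Pr[\mathcal G(A)=\sigma|_A]\pm4\varepsilon.\tag{5}$$

**Its second moment.** Since $m$ is the mode of $\mathrm{Bin}(n,\gamma)$,
$$\omega(A,Y)\le(n+1)\gamma^r(1-\gamma)^{n^+-r}\le(n+1)\Big/\binom{n^+}r.$$
So the coefficient of $W$ in (4) is at most $(n+1)q^{\uparrow n^+}/n^+!$, and every term is moderate.

Now let $\rho^+$ be uniform and fix the guesses. For any sets $Z,Z'\subseteq[n^+]$, the pair $(\rho^+(Z),\rho^+(Z'))$ is uniform on the $\mathbb S_{n^+}$-orbit of $(Z,Z')$. It therefore takes a prescribed value with probability at most the reciprocal of the orbit's size. Orbits are determined by $|Z|$, $|Z'|$ and $|Z\cap Z'|$. Summing over $Z,Z'$ shows that the number of closed pairs has second moment at most $(n^++1)^3$. Hence $\mathbf E_UX_0^2$ is moderate.

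**Its evaluation.** Consider the tree of sequences $(a_1,b_1),\dots,(a_l,b_l)$, with distinct rows $a_k$, that satisfy these conditions:

- If $a_k$ is a dummy, then $b_k=a_k$.
- In every prefix, the pairs with non-dummy rows number at most $m$ and, if there are any, form a member of the list for their domain.
- For $k<l$, we have $b_k=\rho^+\big(\min\{a_{k+1},\max(a_1,\dots,a_k)\}\big)$.

The minimum in the last condition is the successor of $a_k$ in the permutation whose Foata word is $a_1\cdots a_l$. Thus every term of (4) appears in the tree, as its Foata word with columns given by $S_A\cup\mathrm{id}_Y$. To compute $X_0$, we explore the tree, trying all $(n^+)^2$ extensions of each node. We then test each pair $(A,Y)$ that occurs as the row set of a node.

For a fixed $(a_1,\dots,a_l)$, the first two conditions allow at most $K$ choices of columns. The third prescribes $\rho^+$ at $l-1$ distinct rows. So for uniform $\rho^+$, the expected number of nodes at depth $l$ is at most
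$$K\cdot\frac{n^+!}{(n^+-l)!}\cdot\frac{(n^+-l+1)!}{n^+!}\le Kn^+.$$

Stop and output $X=0$ if the tree has more than $K''$ non-root nodes, and otherwise output $X=X_0$. For uniform $\rho^+$, we stop with probability at most $K(n^+)^2/K''$. By Fact 3.3 in $\mathbb S_{n^+}$, a large enough moderate $K''$ ensures $|\mathbf E_\sigma X-\mathbf E_\sigma X_0|\le\varepsilon$. Both $|X|$ and the running time are moderate, and (5) completes the proof. ∎

## 4 Characters and identity tests for Cayley–Mallows noise

In this section we construct the tests used above.

**Theorem 4.1.** *For every $n\ge1$ there is an $\varepsilon$-identity test on $\mathbb S_n$ whose absolute value and evaluation time are at most $(n/\varepsilon)^{O(1)}\eta^{-O(D(1/\varepsilon))}$.*

### 4.1 Setup

Let $d_0$ be a sufficiently large absolute constant. Let $d\ge d_0$ be the least integer with $d^{-d^2/4}\le\varepsilon/2$, and put $N=d^2$. Then $d=O(D(1/\varepsilon))$ and $d^N=\varepsilon^{-O(1)}$.

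We use the notation of Appendix A. For $z=(x_1,\dots,x_d,y_1,\dots,y_d)$, specialize symmetric functions by
$$p_\ell(z)=\sum_ix_i^\ell+(-1)^{\ell-1}\sum_jy_j^\ell.$$
Let $\Omega=[1,2]^{2d}$ and $|z|=p_1(z)$, so that $2d\le|z|\le4d$ on $\Omega$. By Cauchy's determinant formula,
$$\Delta:=\det\Big[\frac1{x_i+y_j}\Big]=\frac{V}{\prod_{i,j}(x_i+y_j)},\qquad V:=\prod_{i<j}(x_i-x_j)(y_i-y_j).$$
On $\Omega$, both $V$ and all minors of the Cauchy matrix have absolute value at most 1.

For $\lambda=(a_1,\dots,a_r\,|\,b_1,\dots,b_r)$ in Frobenius notation, Appendix A derives
$$\Delta\,s_\lambda(z)=\sum_{\substack{I,J\subseteq[d]\\|I|=|J|=r}}\pm\det\Big[\frac1{x_i+y_j}\Big]_{i\notin I,\,j\notin J}\det[x_i^{a_k}]_{i\in I,\,k\le r}\,\det[y_j^{b_k}]_{j\in J,\,k\le r}.\tag{6}$$
In particular, $s_\lambda(z)=0$ if the rank $r$ exceeds $d$.

### 4.2 Approximating the point mass at the identity

We first record that a polynomial $G(z)$ of total degree at most $2N$ satisfies
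$$\sup\{|G(z)|:z\in\mathbb C^{2d},\ \max_i|z_i|\le2\}\le2^{O(N)}\|G\|_{L^2(\Omega)}.\tag{7}$$
To see this, expand $G$ in products of the orthonormal Legendre polynomials of $[1,2]$. There are at most $2^{4N}$ terms, and the Legendre polynomial of degree $k$ is bounded by $30^k$ on the disc of radius 2.

**Lemma 4.2.** *For real coefficients $(c_\mu)_{\mu\vdash N}$, the polynomial $G=V\sum_\mu c_\mu s_\mu(z)$ satisfies $\|c\|_2\le2^{O(N)}\|G\|_{L^2(\Omega)}$.*

*Proof.* On the torus $|x_i|=2$, $|y_j|=1$, we have $|x_i+y_j|\ge1$. Since $\deg G\le2N$, (7) bounds $\Delta\sum_\mu c_\mu s_\mu$ there by $2^{O(N)}\|G\|_{L^2(\Omega)}$. We show that each $c_\mu$ is, up to sign, a Laurent coefficient of this function. The expansion comes from (6) and
$$\frac1{x+y}=\sum_{k\ge0}(-y)^kx^{-k-1}.$$

Let $\mu=(a|b)$ have rank $r$. Since $r^2\le N$, we have $r\le d$. Choose distinct $k_{r+1},\dots,k_d\in\{0,\dots,d-1\}\setminus\{b_1,\dots,b_r\}$, and consider the monomial
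$$\prod_{i\le r}x_i^{a_i}y_i^{b_i}\prod_{i>r}x_i^{-k_i-1}y_i^{k_i}.$$
Suppose it occurs in a term of (6) for a partition $\lambda$. The set $I$ indexes the $x$-variables with nonnegative exponent. So $I=[r]$, and $\lambda$ has arm lengths $a$. For $i>r$, the Cauchy minor must pair $x_i$ with a $y$-variable of exponent $k_i$. All the $y$-exponents are distinct, so this variable is $y_i$. Hence $J=[r]$ and $\lambda=\mu$. Conversely, the monomial occurs exactly once for $\lambda=\mu$.

Its coefficient is therefore $\pm c_\mu$. Since $\sum_{i>r}(k_i+1)\le N$, Cauchy's estimate gives $|c_\mu|\le2^{O(N)}\|G\|_{L^2(\Omega)}$. There are at most $2^N$ partitions of $N$. ∎

By Lemma 4.2, the polynomials $Vs_\mu$ are linearly independent. So their span contains a unique polynomial $P$ such that
$$\int_\Omega s_\mu(z)\,V(z)P(z)\,dz=\frac{\chi_\mu(\mathrm{id})}{N!}\qquad\text{for all }\mu\vdash N.\tag{8}$$
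It can be found in time $d^{O(N)}$ by solving a linear system.

The right sides of (8) form a vector of norm $(N!)^{-1/2}$. Writing $P=V\sum c_\mu s_\mu$, we get
$$\|P\|_{L^2(\Omega)}^2\le\|c\|_2(N!)^{-1/2}\le2^{O(N)}(N!)^{-1/2}\|P\|_{L^2(\Omega)}.$$
By (7) and $N!\ge(d^2/e)^N$, there is an absolute constant $c_1$ with
$$\sup_\Omega|P|\le(c_1/d)^N\le1.\tag{9}$$

For a symmetric function $F$ of degree $n$, define
$$\Lambda(F)=\int_\Omega F(z)\,|z|^{N-n}\,V(z)P(z)\,dz.$$

**Lemma 4.3.** *For every $\sigma\in\mathbb S_n$, $\ |\Lambda(p_\sigma)-\mathbf 1[\sigma=\mathrm{id}]|\le\varepsilon/2$.*

*Proof.* Suppose $\sigma$ moves at most $N$ points. Then $p_\sigma(z)|z|^{N-n}=p_{\sigma'}(z)$, where $\sigma'\in\mathbb S_N$ has the same nontrivial cycle lengths. By (8) and the orthogonality of characters,
$$\Lambda(p_\sigma)=\frac1{N!}\sum_{\mu\vdash N}\chi_\mu(\sigma')\chi_\mu(\mathrm{id})=\mathbf 1[\sigma=\mathrm{id}].$$

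Otherwise $n-\mathrm{cyc}(\sigma)\ge N/2$. On $\Omega$ we have $|p_\ell(z)|\le2^{\ell-1}|z|\le d^{1-\ell}|z|^\ell$, so $|p_\sigma(z)|\le d^{-N/2}|z|^n$. By (9) and the choice of $d_0$,
$$|\Lambda(p_\sigma)|\le d^{-N/2}(4d)^N(c_1/d)^N\le d^{-N/4}.\qquad∎$$

### 4.3 Inverting the noise

Let $C_\lambda$ be the content product from Appendix A. It is nonzero because $q\notin\mathbb Z$. Define
$$g_0=\sum_{\lambda\vdash n}\frac{q^{\uparrow n}}{C_\lambda}\,\Lambda(s_\lambda)\,\chi_\lambda.$$
By (A1) and (A2),
$$\mathbf E_\sigma g_0=\Lambda(p_\sigma).\tag{10}$$
The important feature of the next bound is that the exponent of $n$ does not depend on $d$.

**Lemma 4.4.** $(\mathbf E_Ug_0^2)^{1/2}\le d^{O(N)}\,\eta^{-d}\,n^q$.

*Proof.* Only partitions $\lambda=(a|b)$ of rank $r\le d$ contribute. Expand the last two determinants in (6). This gives at most $d^{2d}$ terms, each a Cauchy minor times a monomial $\prod_kx_{i_k}^{a_k}y_{j_k}^{b_k}$. On $\Omega$, this monomial is at most
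$$z^w:=\prod_kx_{i_k}^{a_k+q}y_{j_k}^{b_k},$$
whose total degree is $n-r+qr$. Enlarging $\Omega$ to $\{z\ge0:2d\le|z|\le4d\}$ and using Dirichlet's integral,
$$\int_\Omega z^w|z|^{N-n}dz\le\frac{\prod_k\Gamma(a_k+q+1)\,b_k!}{\Gamma(n+qr+2d-r)}\int_{2d}^{4d}s^{N+qr+2d-r-1}\,ds.$$
Since $V=\Delta\prod_{i,j}(x_i+y_j)$ and $|P|\prod_{i,j}(x_i+y_j)\le4^N$ on $\Omega$, we obtain
$$|\Lambda(s_\lambda)|\le d^{O(N)}\,\frac{\prod_k\Gamma(a_k+q+1)\,b_k!}{\Gamma(n+qr+2d-r)}.\tag{11}$$

The same factorials occur in the content product:
$$|C_\lambda|=\prod_{k=1}^r\Big(\frac{\Gamma(a_k+q+1)}{\Gamma(q)}\,b_k!\prod_{l=1}^{b_k}\Big|1-\frac ql\Big|\Big).$$
In the inner product, the factors with $l\le2Q$ contribute $\Omega(\eta)$, since at most one of them has $|l-q|<1/2$. Each remaining factor is at least $\exp(-q/l-q^2/l^2)$, so together they contribute $\Omega(n^{-q})$. Thus, for some $c_2>0$ depending only on $Q$,
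$$|C_\lambda|\ge(c_2\eta n^{-q})^r\prod_k\Gamma(a_k+q+1)\,b_k!.\tag{12}$$

We have $q^{\uparrow n}=O(n^q)\,\Gamma(n)$ by (1), and $\Gamma(n+s)\ge n^s\Gamma(n)$ for $s\ge1$ by log-convexity. Combining these with (11) and (12),
$$\frac{q^{\uparrow n}|\Lambda(s_\lambda)|}{|C_\lambda|}\le d^{O(N)}\eta^{-r}n^{q-(2d-r)}\le d^{O(N)}\eta^{-d}n^{q-d}.$$
At most $dn^{2d}$ partitions of $n$ have rank at most $d$. The lemma follows from the orthonormality of the characters. ∎

**Lemma 4.5.** *The value $g_0(\rho)$ can be computed in time $(nd^N)^{O(1)}\,3^{\mathrm{cyc}(\rho)}$.*

*Proof.* For a nonempty set $\tau$ of cycles of $\rho$, of total length $|\tau|$, put
$$H_\tau(x,y)=\sum_{a+b+1=|\tau|}\frac{\chi_{(a|b)}(\tau)}{C_{(a|b)}}\,x^ay^b.$$
This polynomial is efficiently computable by (A3). Put $H_\emptyset=1/(x+y)$. By (A5), $g_0(\rho)/q^{\uparrow n}$ equals
$$\sum_{w\in\mathbb S_d}\mathrm{sgn}(w)\sum_{\tau_1,\dots,\tau_d}\int_\Omega|z|^{N-n}\,P(z)\prod_{i,j}(x_i+y_j)\prod_{i=1}^dH_{\tau_i}(x_i,y_{w(i)})\,dz,$$
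where the inner sum distributes the cycles of $\rho$ among $d$ labeled groups.

Enumerate $w$ and the set of empty groups. Cancel the factors $H_\emptyset$ against $\prod_{i,j}(x_i+y_j)$, and expand $P$ times the rest of that product into monomials. This gives $d^{O(N)}$ cases. In each, the integrand is $|z|^{N-n}$ times a product of $d$ polynomials in the disjoint pairs of variables $(x_i,y_{w(i)})$.

Regard each of these polynomials as a signed density on $[1,2]^2$, and push it forward under $(x,y)\mapsto x+y$. The result is a piecewise polynomial with integer breakpoints and degree $O(n+N)$. The integral is obtained by convolving these $d$ densities and integrating against $s^{N-n}$ on $[2d,4d]$, which is elementary.

Finally, sum the convolutions over $\tau_1,\dots,\tau_d$ by dynamic programming over the set of cycles used by the first $i$ groups. This takes at most $d\,3^{\mathrm{cyc}(\rho)}$ convolutions. ∎

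### 4.4 Proof of Theorem 4.1

Let $g(\rho)=g_0(\rho)$ if $2^{\mathrm{cyc}(\rho)}\le Z$ and $|g_0(\rho)|\le Z$, and let $g(\rho)=0$ otherwise. By Markov's inequality, the second case has uniform probability at most $(n+1+(\mathbf E_Ug_0^2)^{1/2})/Z$.

By Lemma 4.4 and Fact 3.3, a large enough moderate $Z$ gives $|\mathbf E_\sigma g-\mathbf E_\sigma g_0|\le\varepsilon/2$ for every $\sigma$. Lemma 4.3 and (10) then show that $g$ is an $\varepsilon$-identity test. We evaluate $g_0$ only when $3^{\mathrm{cyc}(\rho)}\le Z^2$, so the time is moderate by Lemma 4.5. ∎

## 5 Our positive results: putting the pieces together

**Estimating one weight.** Let $g$ be the test from Theorem 4.1 with accuracy $\varepsilon/2$. If $\rho$ is a noisy copy of $\sigma$, then $\rho\tau^{-1}$ is a noisy copy of $\sigma\tau^{-1}$. Hence for every $\tau\in\mathbb S_n$,
$$\mathbf E_{\rho\sim\mathcal M_\theta*f}\,g(\rho\tau^{-1})=f(\tau)\pm\varepsilon/2.\tag{13}$$

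**Proof of Theorem 1.1.** Apply Theorem 3.1 with accuracy parameter $(\varepsilon/n)^c/10$, and average over fresh samples for each query. By Hoeffding's inequality, this implements the oracle of Theorem 2.1 within the claimed time, with total failure probability at most $\delta/3$. Run that theorem with confidence parameter $\delta/3$. Estimate the weight of each listed ranking to within $\varepsilon$ using (13), again with total failure probability at most $\delta/3$. Set $\tilde f=0$ elsewhere. ∎

**Proof of Corollary 1.2.** Use pointwise accuracy $\varepsilon/(2k)$ and keep only the estimates exceeding $\varepsilon/(2k)$. All rankings kept lie in the support of $f$, so the $\ell_1$ error is at most $\varepsilon$. Normalizing at most doubles it. ∎

**Proof of Theorem 1.3.** Use (13) for every $\tau\in\mathbb S_n$ on one set of samples. The union bound costs a factor $O(\log(2n!/\delta))$. The sparse case follows as in Corollary 1.2. ∎

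## 6 Lower bounds

For each part of Theorem 1.4 we construct two distributions $f_+,f_-$ that a correct algorithm must distinguish. If their noisy versions are at total variation distance $\nu$, this takes $\Omega(1/\nu)$ samples.

### 6.1 Proof of Theorem 1.4(a)

For $s\in\{0,1\}^\ell$, let $S_s=\{(i,2i-s_i):i\le\ell\}$. To sample $f_+$ (respectively $f_-$), choose $s$ uniformly with even (respectively odd) parity, and extend $S_s$ uniformly to a permutation. The marginal in question is $2^{1-\ell}$ for $f_+$ and $0$ for $f_-$. By Fact 3.2,
$$(\mathcal M_\theta*f_\pm)(\rho)=\frac{q^{\uparrow(n-\ell)}}{(n-\ell)!\,q^{\uparrow n}}\,\mathbf E_s\,q^{\mathrm{loops}(S_s,\rho)}\le\frac{q^\ell}{n!}.$$
If $\rho(i)>2\ell$ for some $i\le\ell$, then row $i$ lies on no loop. The loop count then does not depend on $s_i$, so the two probabilities agree. The remaining $\rho$ form at most a $(2\ell/n)^\ell$ fraction of $\mathbb S_n$. Hence $\nu\le(2q\ell/n)^\ell$. ∎

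### 6.2 Proof of Theorem 1.4(b)

Work in the group algebra with the $\ell_1$ norm. The Jucys–Murphy elements $\mathsf J_i=\sum_{a<i}(a\ i)$ commute, and $\prod_i(1+x\mathsf J_i)=\sum_\pi x^{n-\mathrm{cyc}(\pi)}\pi$ [Juc74]. Put
$$M(x)=\prod_{i=1}^n\frac{1+x\mathsf J_i}{1+x(i-1)},\qquad x_s=\frac1q+\frac{2s}{n^2}.$$
Then $M(x_0)=\mathcal M_\theta$.

For $s=0,\dots,\ell$, let $F_s=M(x_0)^{-1}M(x_s)$, which has total mass 1. Since $\|x_0\mathsf J_i\|_1=O(n^{-1/2})$,
$$(1+x_0\mathsf J_i)^{-1}(1+x_s\mathsf J_i)=1+\frac{2s}{n^2}\mathsf J_i+O_\ell(n^{-3/2}),$$
and likewise for the scalar factors. Each factor has norm $1+O_\ell(1/n)$, so $\|F_s-M(2s/n^2)\|_1=o(1)$. Here $M(2s/n^2)$ is a probability distribution with mass $e^{-s}+o(1)$ at the identity.

Therefore $F=\sum_s(-1)^s\binom\ell sF_s$ has total mass 0, with
$$\|F\|_1\le2^\ell+o(1),\qquad F(\mathrm{id})=(1-1/e)^\ell+o(1).$$
Write $F=w(f_+-f_-)$, where $f_\pm$ are distributions with disjoint supports. Then $w=\Omega_\ell(1)$ and $f_-(\mathrm{id})=0$, while $f_+(\mathrm{id})>2\cdot4^{-\ell}$ for large $n$.

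On the other hand, $\mathcal M_\theta*F$ is an $\ell$-th finite difference of $s\mapsto M(x_s)$. For complex $|s|\le n^{1/4}$ and large $n$, this function is analytic and
$$\|M(x_s)\|_1\le\prod_i\frac{1+(i-1)|x_s|}{1+(i-1)\operatorname{Re}x_s}\le\exp\Big(\frac{n^2(\operatorname{Im}x_s)^2}{2\operatorname{Re}x_s}\Big)=O(1).$$
By Cauchy's estimate, its $\ell$-th derivative on $[0,\ell]$ has norm $O_\ell(n^{-\ell/4})$. Hence $\nu=O_\ell(n^{-\ell/4})$. ∎

## Appendix A. Basics of characters and symmetric functions

The standard facts below can be found in [Mac95, Chapter I].

For $\lambda\vdash n$, let $\chi_\lambda$ be the irreducible character and $s_\lambda$ the Schur function. For $\sigma\in\mathbb S_n$, let $p_\sigma$ be the product of the power sums $p_\ell$ over the cycle lengths $\ell$ of $\sigma$. Frobenius's formula is
$$p_\sigma=\sum_{\lambda\vdash n}\chi_\lambda(\sigma)\,s_\lambda.\tag{A1}$$

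The *rank* $r$ of $\lambda$ is its number of diagonal boxes. Its Frobenius notation $(a_1,\dots,a_r|b_1,\dots,b_r)$ lists the arm and leg lengths of these boxes. Both sequences are strictly decreasing, and $\sum_k(a_k+b_k+1)=n$. The content product is
$$C_\lambda=\prod_{(i,j)\in\lambda}(q+j-i)=\prod_{k=1}^rC_{(a_k|b_k)},\qquad C_{(a|b)}=q^{\uparrow(a+1)}\prod_{l=1}^b(q-l).$$
The Fourier transform of $\mathcal M_\theta$ at $\lambda$ is the scalar $C_\lambda/q^{\uparrow n}$ [DOS18, Section 6]. Thus
$$\mathbf E_\sigma\,\chi_\lambda(\rho)=\frac{C_\lambda}{q^{\uparrow n}}\,\chi_\lambda(\sigma).\tag{A2}$$
The characters of hooks satisfy
$$\sum_{a+b+1=n}\chi_{(a|b)}(\sigma)\,t^b=\frac1{1+t}\prod_\ell\big(1-(-t)^\ell\big),\tag{A3}$$
where the product is over the cycle lengths of $\sigma$.

We now derive the two determinantal identities used in Section 4. Formulas of this type for supersymmetric Schur functions are classical; see [MV03].

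Let $H(x)$ and $E(y)$ be the generating series of the complete and elementary symmetric functions. The Cauchy identity and Pieri's rule give
$$\sum_\lambda s_\lambda(z)s_\lambda=\prod_iH(x_i)\prod_jE(y_j),\qquad H(x)E(y)=1+(x+y)\sum_{a,b\ge0}s_{(a|b)}x^ay^b.$$
Multiplying row $i$ of the Cauchy matrix by $H(x_i)$ and column $j$ by $E(y_j)$, we get
$$\Delta\sum_\lambda s_\lambda(z)s_\lambda=\det\Big[\frac1{x_i+y_j}+\sum_{a,b\ge0}s_{(a|b)}x_i^ay_j^b\Big]_{i,j\le d}.\tag{A4}$$
Expand this determinant of a sum into products of complementary minors. Apply Cauchy–Binet to the minors of the second summand, and then Giambelli's formula $s_\lambda=\det[s_{(a_k|b_l)}]_{k,l\le r}$. Comparing coefficients of $s_\lambda$ gives (6).

The number $C_{(a|b)}$ is a function of $a$ times a function of $b$. So the same expansion shows that dividing each $s_{(a|b)}$ on the right of (A4) by $C_{(a|b)}$ divides each $s_\lambda$ on the left by $C_\lambda$. Take the Hall inner product of the resulting identity with $p_\rho$. We have $\langle s_\lambda,p_\rho\rangle=\chi_\lambda(\rho)$ and $\langle F_1\cdots F_d,p_\rho\rangle=\sum\prod_i\langle F_i,p_{\tau_i}\rangle$, where the sum distributes the cycles of $\rho$ among groups $\tau_1,\dots,\tau_d$. With $H_\tau$ as in Lemma 4.5, this gives
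$$\Delta\sum_{\lambda\vdash n}\frac{s_\lambda(z)\chi_\lambda(\rho)}{C_\lambda}=\sum_{w\in\mathbb S_d}\mathrm{sgn}(w)\sum_{\tau_1,\dots,\tau_d}\prod_{i=1}^dH_{\tau_i}(x_i,y_{w(i)}).\tag{A5}$$
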